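# Learnability of Influence in Undirected Networks from Fewer Cascades than Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of influence functions under the Independent Cascade (IC) model on undirected networks, when each example shows only a seed set and the final influenced set. At fixed accuracy, $\widetilde O(n^{15/16})$ cascades suffice for every such network on $n$ nodes and every seed distribution, with the graph and weights unknown. Directed networks require $\Omega(n)$ cascades.

If seed sets have at most $k$ nodes, the sample complexity is polynomial in $k$ and nearly linear in a sensitivity parameter, with no other dependence on $n$. For any network and seed distribution, the sensitivity is bounded by a constant outside a small set of virality levels. If the graph is known and its weights are at least $\lambda$, then $\widetilde O((n/\lambda)^{2/3})$ cascades suffice for every seed distribution. For unrestricted weights we prove lower bounds of $\Omega(\sqrt k)$ and $\Omega(n^{1/3})$. Our learners are improper and are not computationally efficient.

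## 1 Introduction

When an idea, a product or an infection spreads through a network, one wants to predict whom it will reach. The *influence function* maps a set of initial adopters, or seeds, to the probability that each individual is eventually influenced. Narasimhan, Parkes and Singer [1] studied how to learn this function in the PAC sense, without having to recover the parameters behind it. They considered the IC model on a known graph with $n$ nodes, $r$ edges, and weights bounded away from 0 and 1. They showed that $\widetilde O(n^3r/\epsilon^2)$ cascades suffice under any seed distribution, even when no activation times are recorded.

Such a bound asks for more cascades than the network has edges, and large networks rarely come with that much data. Yet a single cascade reports the status of every node. This suggests a question:

*Can influence be learned, under an arbitrary seed distribution, from far fewer cascades than there are nodes?*

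For directed networks the answer is no. We show that for undirected networks it is yes. All our upper bounds use only seed sets and final sets.

- **Seed sets of bounded size.** If seed sets have at most $k$ nodes, then $\widetilde O(\nu k^7/\epsilon^9)$ cascades suffice, with the graph and weights unknown (Theorem 2). Here $\nu$ bounds the response of the influence to a common scaling of all transmission rates. For every network and seed distribution, $\nu$ is a constant outside a small set of scalings. The sample size is then independent of the size of the network (Corollary 3).
- **Arbitrary seed distributions.** With no assumption on the undirected network or the seeds, $\widetilde O(n^{15/16}/\epsilon^3)$ cascades suffice (Theorem 5). If the graph is known and its weights are at least $\lambda$, as in [1], the bound improves to $\widetilde O((n/\lambda)^{2/3}/\epsilon^2)$ (Theorem 6).
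- **Lower bounds.** Directed networks need $\Omega(n)$ cascades, even with single seeds. Undirected networks with unrestricted weights need $\Omega(\sqrt k)$ cascades for seed sets of size $k$, and $\Omega(n^{1/3})$ in general, even when $\nu\le3$ (Theorem 7).

In an undirected network, a node is influenced exactly when the seed set meets its cluster in a random subgraph. If these clusters were visible, a few of them would determine the influence function. However, a cascade shows only the union of the clusters of its seeds, and the graph that would tell them apart is unknown. Our main step is a separation lemma: a few *other* cascades, together with a short description, approximately separate a cluster from a cascade that misses it. No edge weight is ever estimated. The learners search over all short descriptions, so the results concern sample complexity and not running time.

**Related work.** He et al. [4] extend the bound of [1] to cascades with missing activations. Du et al. [3] write influence functions as mixtures of reachability indicators, a representation we also use. Their guarantee depends on how well a proposal distribution matches the mixture, which can be exponentially poor. The representation itself yields $\widetilde O(n/\epsilon^2)$ cascades for every network (see Lemma 8). We know of no earlier distribution-free bound that is sublinear in $n$.

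Smaller samples are known to suffice under stronger assumptions. Feldman and Kothari [5] learn coverage functions from logarithmically many uniformly distributed examples. The network inference methods of [6, 7] use activation times and independent seeds. Sadeh et al. [8] observe entire live-edge graphs. Alimohammadi et al. [9] estimate the size of an outbreak on an expander from a constant number of local probes. Conitzer et al. [10] study the different problem of inferring one cascade from sampled nodes.

From percolation we borrow Russo's formula and the resampling of an explored set [11]. Our square-root bounds on contacts between clusters are variants of arguments of Aizenman, Kesten and Newman [12] and of O'Donnell and Servedio [13]. Describing hypotheses through the training data is the idea behind sample compression [15].

## 2 The Model

Let $V$ be a set of $n$ nodes. Each unordered pair $e$ has a weight $w_e\in[0,1]$, and non-edges have weight 0. In the IC model [2], a newly influenced node makes one attempt to influence each uninfluenced neighbor, and succeeds with probability $w_e$.

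Each pair is tried at most once, so the outcome can be generated as follows. Form a random graph $\omega$ in which each pair $e$ is *live* independently with probability $w_e$, and *dead* otherwise. The connected components of $\omega$ are its *clusters*, and $C_u=C_u(\omega)$ is the cluster of $u$. The final set $Y=Y(X,\omega)$ of a seed set $X$ is the union of the clusters that meet $X$. The influence function is

$$F_u(X)=\mathbf P(u\in Y)=\mathbf P(X\cap C_u\neq\emptyset).$$

**Learning.** The learner receives independent cascades $(X,Y)$. In each, $X$ is drawn from an unknown distribution $\mu$, and $\omega$ is drawn afresh, independently of $X$. The learner outputs functions $\widehat F_u:2^V\to[0,1]$, which need not come from an IC model. It *$(\epsilon,\delta)$-learns* if, with probability at least $1-\delta$,

$$\frac1n\sum_{u\in V}\|\widehat F_u-F_u\|^2\le\epsilon,\qquad\text{where }\|f\|^2=\mathbf E_{X\sim\mu}\,f(X)^2 .$$

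The left side is the excess squared error used in [1]. The notation $\widetilde O$ hides factors polylogarithmic in $1/\delta$ and in the parameters displayed inside it.

**Virality and sensitivity.** Write $\beta_e=-\ln(1-w_e)$ for the transmission rate of $e$. For disjoint sets $A,A'$, let $\beta(A,A')$ be the total rate between them. Multiplying all rates by a *virality level* $t>0$ gives the weights $w^{(t)}_e=1-(1-w_e)^t$ and an influence function $F^{(t)}$. The *sensitivity* of node $u$ and the *average sensitivity* are

$$\nu_u=\frac{d}{dt}\,\mathbf E_{X\sim\mu}F^{(t)}_u(X)\Big|_{t=1},\qquad \bar\nu(\mathbf w,\mu)=\frac1n\sum_u\nu_u .$$

Large sensitivity means that the network sits at a sharp threshold.

**Lemma 1 (Properties of the sensitivity).** *For all $\mathbf w$, $\mu$ and $u$:*

1. $\nu_u=\mathbf E\big[\beta(C_u,Y)\,\mathbf 1(u\notin Y)\big]$.
2. $0\le\nu_u\le\sqrt n/2$.
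3. $\int_0^\infty\bar\nu(\mathbf w^{(t)},\mu)\,dt/t\le1$.

All proofs are in the appendix.

## 3 Seed Sets of Bounded Size

**Theorem 2 (Learnability with small seed sets).** *Given $k,\nu\ge1$ and $\epsilon,\delta\in(0,1)$, there is a learner that uses*

$$m=\widetilde O(\nu k^7/\epsilon^9)$$

*cascades and $(\epsilon,\delta)$-learns whenever the network is undirected, $\mu$ is supported on sets of size at most $k$, and $\bar\nu(\mathbf w,\mu)\le\nu$. The learner is not given the graph, the weights or $\mu$, and $m$ does not depend on $n$.*

*The same learner achieves $\|\widehat F_u-F_u\|^2\le\epsilon$ with probability at least $1-\delta$ at any single node with $\nu_u\le\nu$.*

By Lemma 1(2), $\widetilde O(\sqrt n\,k^7/\epsilon^9)$ cascades always suffice for such seed sets. Lemma 1(3) and Markov's inequality give much more at most virality levels.

**Corollary 3 (Sample size independent of the network).** *Fix any undirected network $\mathbf w$, any $\mu$ supported on sets of size at most $k$, and $\eta\in(0,1)$. There is a set $\mathcal E\subset(0,\infty)$ with $\int_{\mathcal E}dt/t\le\eta$ such that, for every $t\notin\mathcal E$, the learner of Theorem 2 with $\nu=1/\eta$ learns $F^{(t)}$ from $\widetilde O(k^7/(\eta\epsilon^9))$ cascades.*

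The heart of the proof is the following lemma. In it, $\mathbf Y=(Y^1,\dots,Y^s)$ denotes the final sets of $s$ independent *reference* cascades.

**Lemma 4 (Separation).** *Let $T,L\ge1$ be integers, and let $s=\lceil8T^2\ln(2T(L+2))\rceil$. From $\mathbf Y$ alone one can construct a family $\mathcal Z(\mathbf Y)$ of at most $2^{(s+1)(L+1)}$ subsets of $V$ with the following property. For all $\mathbf w,\mu,u$ and every measure $\pi$ on $V$ of total mass at most 1,*

$$\mathbf E\Big[\mathbf 1(u\notin Y)\min_{Z\in\mathcal Z(\mathbf Y)}\big(\pi(C_u\setminus Z)+\pi(Y\cap Z)\big)\Big]\le\frac4T+\frac{2\nu_u}L .$$

*Here $Y=Y(X,\omega)$ and $C_u=C_u(\omega)$ come from one further cascade, independent of $\mathbf Y$.*

*Proof sketch.* Resample all pairs that touch $Y$. The resulting graph is independent of $Y$, and $C_u$ is still connected in it. Cut a spanning tree of the new cluster of $u$ into about $L$ pieces. On average, at most $\nu_u$ pieces meet both $C_u$ and $Y$. So $C_u$ is mostly covered by pieces that avoid $Y$, taken from a family chosen independently of $Y$. Because of this independence, the references show which nodes a cascade misses when it avoids a given piece. It is then enough to record which cascades avoid each piece. This takes $s+1$ bits per piece, however large the piece is. □

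To prove Theorem 2, we take a training cascade that contains $C_u$ and intersect it with several separators, which removes the clusters of the other seeds. An average over a few such sets approximates $F_u$, and a validation sample selects the right descriptions.

## 4 Arbitrary Seed Distributions

**Theorem 5 (Learnability from sublinearly many cascades).** *Given $\nu\ge1$, there is a learner that uses $\widetilde O(n^{7/8}\nu^{1/8}/\epsilon^3)$ cascades and $(\epsilon,\delta)$-learns for every undirected network and every $\mu$ with $\bar\nu(\mathbf w,\mu)\le\nu$. In particular,*

$$\widetilde O(n^{15/16}/\epsilon^3)$$

*cascades suffice for all undirected networks and all seed distributions, with the graph and weights unknown.*

Large correlated seed sets create a new obstacle. Nearly every seed set that meets $C_u$ may also meet many clusters that are rarely influenced otherwise. The separators may then fail to isolate $C_u$. In that case, however, a small random sample of the obstructing clusters is met by almost the same seed sets as $C_u$, and we describe this sample instead.

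### 4.1 Known graphs

The exponent improves under the assumptions of [1].

**Theorem 6 (Known graph with weights bounded below).** *Suppose the learner is given an undirected graph $G$ such that $w_e\ge\lambda$ on the edges of $G$ and $w_e=0$ elsewhere. Then $\widetilde O((n/\lambda)^{2/3}/\epsilon^2)$ cascades suffice to $(\epsilon,\delta)$-learn under every seed distribution.*

Here a cluster can be described by listing the edges between it and the rest of the cascade.

## 5 Lower Bounds

**Theorem 7 (Limits on the sample size).** *Let $\epsilon=\delta=1/500$. The following hold even if the graph and $\mu$ are known.*

1. *For $n\ge2$, learning directed networks requires more than $n/8$ cascades. This holds with single seeds, weights in $\{1/4,3/4\}$, and $\bar\nu\le1$.*
2. *For $k\ge2$ and $n\ge2k^{3/2}$, learning undirected networks with seed sets of size $k$ and $\bar\nu\le3$ requires more than $\lfloor\sqrt{k-1}\rfloor/16$ cascades. Hence $\Omega(n^{1/3})$ cascades are required when the seed distribution is unrestricted.*

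Thus our upper bounds need the symmetry of the weights. The polynomial dependence on $k$ in Theorem 2 and on $n$ in Theorem 5 is also unavoidable.

## 6 Conclusion

On undirected networks, IC influence functions can be learned from fewer cascades than nodes under every seed distribution. With small seed sets and bounded sensitivity, the number of cascades does not grow with the network at all.

Three questions remain open. The optimal exponent of $n$ lies between $1/3$ and $15/16$, and we have not determined it. We do not know whether the factor $\nu$ in Theorem 2 is necessary. We also do not know whether a polynomial-time learner can attain these sample sizes.

# Appendix

Throughout, $\alpha=\epsilon/152$ and $\ell=\ln(1/\alpha)>1$. We write $C$ for $C_u$ when $u$ is fixed. For $A\subseteq V$, let $h_A(X)=\mathbf 1(X\cap A\ne\emptyset)$, so that $F_u=\mathbf E_\omega h_C$. We compare sets by

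$$d(A,A')=\mathbf P_{X\sim\mu}\big(h_A(X)\ne h_{A'}(X)\big).$$

## A Proofs for Section 2

### A.1 Generating a cascade from $n$ exponential variables

We use a construction in the style of Sellke [14]. Let $E_1,\dots,E_n$ be independent exponential variables of rate $t$. Explore from $X$ by repeatedly examining, according to a fixed rule, an unexamined pair that joins a reached node to an unreached one.

In round $i$, keep a running sum of the rates $\beta_e$ examined during that round. Declare pairs dead while the sum is below $E_i$. The first pair at which the sum reaches $E_i$ is declared live, its endpoint becomes reached, and the round ends.

By memorylessness, each examined pair is live with conditional probability $1-e^{-t\beta_e}$. There are at most $n$ rounds. Hence the final set under $\mathbf w^{(t)}$ is distributed as a function of $X,E_1,\dots,E_n$, and this function does not depend on $t$. Taking $X=\{u\}$ gives the same statement for $C_u$.

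### A.2 Proof of Lemma 1

*Proof.* (1) Call $e$ *pivotal* if changing its state changes whether $u\in Y$. This event is independent of the state of $e$. The function $F_u(X)$ is multilinear in the weights, and its derivative in $w_e$ is the probability that $e$ is pivotal. Therefore

$$\nu_u=\sum_{e:\,w_e<1}\beta_e(1-w_e)\,\mathbf P(e\text{ is pivotal}).\tag{1}$$

A pair is dead and pivotal exactly when $u\notin Y$ and the pair joins $C$ to $Y$. This proves the claim.

(2) Nonnegativity follows from part 1. Differentiating the density $t^n\exp(-t\sum_iE_i)$ at $t=1$ gives $\nu_u=\operatorname{Cov}\big(\mathbf 1(u\in Y),\,n-\sum_iE_i\big)$. The two variances are at most $1/4$ and $n$, so Cauchy–Schwarz gives the bound.

(3) The function $f(t)=\frac1n\sum_u\mathbf E F^{(t)}_u(X)$ is nondecreasing with values in $[0,1]$, and $\bar\nu(\mathbf w^{(t)},\mu)=tf'(t)$. Integrating proves the claim. □

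## B Proofs for Section 3

### B.1 Proof of Theorem 2

A *description scheme* with $s$ references and $B$ bits assigns a nonempty list $\mathcal D_u(\mathbf Y,y)$ of at most $2^B$ subsets of $V$ to each node $u$, each reference tuple $\mathbf Y$, and each $y\subseteq V$. The lists may use only information given to the learner.

The scheme has *error* $\Delta_u(\omega,\mathbf Y)$ if for each $\omega$ there is a family $\mathcal A_u(\omega)$ of seed sets, not depending on $\mathbf Y$, such that $\mu(\mathcal A_u(\omega))\ge\alpha$ and

$$\min_{A\in\mathcal D_u(\mathbf Y,\,Y(X_0,\omega))}d(A,C_u(\omega))\le\Delta_u(\omega,\mathbf Y)\qquad\text{for all }X_0\in\mathcal A_u(\omega).$$

Expectations of $\Delta_u$ are over independent $\omega$ and $\mathbf Y$. The proof has three steps.

- We show that a scheme with small error yields a learner.

  **Lemma 8 (From descriptions to learning).** *A scheme with $s$ references and $B\ge1$ bits yields a learner using $\widetilde O(s+B/\epsilon^2)$ cascades. It $(\epsilon,\delta)$-learns whenever $\frac1n\sum_u\mathbf E\Delta_u\le11\alpha$. At any single node with $\mathbf E\Delta_u\le11\alpha$, it achieves $\|\widehat F_u-F_u\|^2\le\epsilon$ with probability at least $1-\delta$.*

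  *Proof.* See Section B.2. □

  The *trivial scheme*, which lists all subsets of $V$, has $B=n$ and error 0. It gives the bound $\widetilde O(n/\epsilon^2)$.

- We prove Lemma 4 in Section B.3.

- We build a scheme from the separators, as follows.

**The scheme.** Given an integer $k\ge1$, a bound $\nu\ge1$, and a number $\rho\ge0$, put

$$\gamma=\frac{\alpha}{\ell k},\qquad J=\Big\lceil\frac{\ln(ek)}\gamma\Big\rceil,\qquad T=\Big\lceil\frac{kJ}\alpha\Big\rceil,\qquad L=\lceil2\nu T\rceil .$$

Take $s$ and $\mathcal Z(\mathbf Y)$ from Lemma 4. The list $\mathcal D_u(\mathbf Y,y)$ consists of all sets

$$(y\cap Z_1\cap\dots\cap Z_J)\,\triangle\,R,\qquad Z_j\in\mathcal Z(\mathbf Y)\cup\{V,\emptyset\},\quad|R|\le\rho .$$

In particular, it contains every set of size at most $\rho$. Since $J=\widetilde O(k/\epsilon)$ and $T=\widetilde O(k^2/\epsilon^2)$, we have

$$s+B=O(JsL+\rho\log(n+1))=\widetilde O(\nu k^7/\epsilon^7)+O(\rho\log(n+1)).\tag{2}$$

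**A random member of the list.** Fix $u$, a measure $\pi$ of total mass at most 1, and values of $\omega$ and $\mathbf Y$.

If a seed set $X$ misses $C$, let $Z(X)\in\mathcal Z(\mathbf Y)$ attain the minimum in Lemma 4. The nodes it misplaces are

$$W(X)=\big(C\setminus Z(X)\big)\cup\big(Y(X,\omega)\cap Z(X)\big).$$

If $X$ meets $C$, put $Z(X)=V$ and $W(X)=\emptyset$. Let $\varphi=\varphi(\omega,\mathbf Y)=\mathbf E_{X\sim\mu}\,\pi(W(X))$. By Lemma 4 and the choice of parameters,

$$kJ\,\mathbf E\varphi\le\alpha(4+\nu_u/\nu).\tag{3}$$

Let $X_0$ be a seed set that meets $C$. For the analysis only, draw $X_1,\dots,X_J$ independently from $\mu$, keeping the same $\omega$. Set

$$A=Y(X_0,\omega)\cap Z(X_1)\cap\dots\cap Z(X_J),\qquad W=\bigcup_{j=1}^JW(X_j).$$

Then $A$ belongs to the list for $y=Y(X_0,\omega)$. Over these $J$ draws, $\mathbf E\,\pi(W)\le J\varphi$.

For a cluster $D\ne C$, define

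$$g(D)=\mu(X\text{ meets }D\text{ and misses }C).$$

Call $D$ *covered* if one of $X_1,\dots,X_J$ meets $D$ and misses $C$. Thus $D$ is uncovered with probability $(1-g(D))^J$. We have

$$C\setminus A\subseteq W,\qquad A\setminus C\subseteq W\cup\bigcup\{D\ne C:\ D\text{ meets }X_0\text{ and is uncovered}\}.\tag{4}$$

For the first inclusion, $C\subseteq Y(X_0,\omega)$, so a node of $C\setminus A$ lies outside some $Z(X_j)$. For the second, a node of $A$ in a cluster covered by $X_j$ lies in $Y(X_j,\omega)\cap Z(X_j)$.

*Proof of Theorem 2.* Take $\rho=0$ and $\pi(v)=\mu(v\in X)/k$. This measure has total mass at most 1.

If $\mu(X\text{ meets }C)<\alpha$, let $\mathcal A_u(\omega)$ contain all seed sets. The empty set is listed, and $d(\emptyset,C)<\alpha$.

Otherwise, let $\mathcal A_u(\omega)$ consist of the sets in the support of $\mu$ that meet $C$, and let $X_0$ be one of them. By (4), a seed set on which $h_A$ and $h_C$ disagree either meets $W$, or misses $C$ and meets an uncovered cluster met by $X_0$. The first event has probability at most $k\pi(W)$. Since $X_0$ meets at most $k$ clusters,

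$$\mathbf E\,d(A,C)\le kJ\varphi+k\max_{0\le g\le1}g(1-g)^J\le kJ\varphi+\frac kJ\le kJ\varphi+\alpha .$$

Some choice of $X_1,\dots,X_J$ does at least as well as this average. So the scheme has error $\Delta_u=kJ\varphi+\alpha$, and (3) gives $\mathbf E\Delta_u\le\alpha(5+\nu_u/\nu)$. Both claims now follow from Lemma 8 and (2). □

### B.2 Proof of Lemma 8

*Proof.* **Candidates.** Draw the references $\mathbf Y$. Then draw $N=\lceil1/\alpha\rceil$ blocks, each of $N'=\lceil\ell/\alpha\rceil$ cascades. A *candidate* for node $u$ is a function $H=\frac1N\sum_{i=1}^Nh_{A_i}$, where $A_i\in\mathcal D_u(\mathbf Y,y)$ for some final set $y$ in block $i$. There are at most $(N'2^B)^N$ candidates.

**A good candidate exists.** Each cascade in the blocks has a seed set $X$ and a hidden graph $\omega$. For the analysis, mark it with probability $\alpha/\mu(\mathcal A_u(\omega))$ if $X\in\mathcal A_u(\omega)$, and leave it unmarked otherwise. Given $\omega$, it is marked with probability exactly $\alpha$. Hence the marks are independent of the hidden graphs.

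Select the first marked cascade in each block, or the first cascade if none is marked. The selected graphs $\omega_1,\dots,\omega_N$ are independent copies of $\omega$, and are independent of $\mathbf Y$. Let $C_i=C_u(\omega_i)$. Let $A_i$ be the set closest to $C_i$ in the list of the selected cascade. A block has no mark with probability at most $\alpha$, so $\mathbf E\,d(A_i,C_i)\le\mathbf E\Delta_u+\alpha$.

Put $H^*=\frac1N\sum_ih_{C_i}$. For each $X$, the value $H^*(X)$ has mean $F_u(X)$ and variance at most $1/(4N)$. By convexity, the candidate $H=\frac1N\sum_ih_{A_i}$ satisfies $\|H-H^*\|^2\le\frac1N\sum_id(A_i,C_i)$. Therefore

$$\mathbf E\|H-F_u\|^2\le\frac1{2N}+2(\mathbf E\Delta_u+\alpha)\le2\,\mathbf E\Delta_u+3\alpha .$$

Repeat the whole construction independently $\lceil\log_2(2/(\alpha\delta))\rceil$ times, and let $\mathcal H_u$ collect all the candidates. Apply Markov's inequality to each repetition. With probability at least $1-\alpha\delta/2$, some $H\in\mathcal H_u$ has $\|H-F_u\|^2\le4\,\mathbf E\Delta_u+6\alpha$.

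**Selection.** Let $\widehat F_u\in\mathcal H_u$ minimize the squared loss on $m'$ new cascades. Write $\chi=\mathbf 1(u\in Y)$ and

$$\xi_H=(H(X)-\chi)^2-(F_u(X)-\chi)^2 .$$

Then $|\xi_H|\le1$, $\mathbf E\xi_H=\|H-F_u\|^2$, and $\mathbf E\xi_H^2\le4\,\mathbf E\xi_H$. Take $m'=O\big(\alpha^{-1}\ln(|\mathcal H_u|/(\alpha\delta))\big)$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha\delta/2$ the empirical mean of every $\xi_H$ is within $\frac12\mathbf E\xi_H+\alpha/4$ of its expectation. Hence, with probability at least $1-\alpha\delta$,

$$\|\widehat F_u-F_u\|^2\le3\min_{H\in\mathcal H_u}\|H-F_u\|^2+\alpha\le12\,\mathbf E\Delta_u+19\alpha .\tag{5}$$

This proves the claim for a single node.

The same cascades are used for all nodes. By Markov's inequality, with probability at least $1-\delta$, inequality (5) fails for at most an $\alpha$ fraction of the nodes. The average error is then at most $132\alpha+19\alpha+\alpha=\epsilon$. The total number of cascades is $\widetilde O(s+B/\alpha^2)$. □

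### B.3 Proof of Lemma 4

We first record a standard way to cut a tree.

**Lemma 9 (Cutting a tree into pieces).** *Let a tree have nonnegative vertex masses with total at most 1. There are at most $L+1$ edge-disjoint subtrees, called pieces, and an assignment of each vertex $v$ to a piece $P(v)$ containing it, such that every piece with at least one edge is assigned mass at most $2/L$.*

*Proof.* Assign each vertex of mass at least $1/L$ to its own one-vertex piece, but keep it in the tree. Root the tree.

While the unassigned mass is at least $1/L$, take a deepest vertex $z$ whose subtree has unassigned mass at least $1/L$. Regard $z$ and the subtrees of its children as items. Each item has unassigned mass below $1/L$, so some collection of items has unassigned mass in $[1/L,2/L)$. Form a piece from $z$ and the chosen subtrees. Assign to it the unassigned vertices of the chosen items, and delete the chosen subtrees.

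What remains at the end is the last piece, with assigned mass below $1/L$. Every other piece receives mass at least $1/L$, so there are at most $L+1$ pieces. □

*Proof of Lemma 4.*

**Step 1: the family.** For $A\subseteq V$, let $M(A)=\{i\le s:Y^i\cap A=\emptyset\}$ be the set of references that avoid $A$. A *code* is a list of $L+1$ pairs $(M_j,b_j)$, with $M_j\subseteq\{1,\dots,s\}$ and $b_j\in\{0,1\}$.

Given a code, call $j$ *compatible* with a node $v$ if $M_j\subseteq M(\{v\})$. Among the sets $S$ of indices compatible with $v$, let $S(v)$ maximize

$$\frac1s\Big|\bigcup_{j\in S}M_j\Big|-\frac{|S|}T ,$$

with ties broken in a fixed order. The empty set has value 0, so $|S(v)|\le T$. Note that $S(v)$ does not depend on the bits $b_j$. The code defines the set

$$Z=\{v:\ b_j=1\text{ for some }j\in S(v)\}.$$

Let $\mathcal Z(\mathbf Y)$ consist of these sets. There are $2^{(s+1)(L+1)}$ codes.

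**Step 2: pieces independent of $Y$.** Obtain $\omega'$ from $\omega$ by resampling every pair with an endpoint in $Y$. Given $X$, the event $\{Y=y\}$ depends only on the pairs with an endpoint in $y$. So $\omega'$ has the law of $\omega$ conditionally on $(X,Y)$. In particular, $\omega'$ is independent of $Y$.

Apply Lemma 9, with masses $\pi$, to a spanning tree of $C_u(\omega')$, making all choices by a fixed rule. Let $P_1,\dots,P_{L+1}$ be the vertex sets of the pieces, repeating one if necessary. We use the code

$$M_j=M(P_j),\qquad b_j=\mathbf 1(P_j\cap Y=\emptyset),$$

and bound the expected error of the resulting set $Z$. For $v\in C_u(\omega')$, the index of $P(v)$ is compatible with $v$, because $v\in P(v)$.

**Step 3: few pieces meet both $C$ and $Y$.** Suppose $u\notin Y$. No pair inside $C=C_u(\omega)$ was resampled, so $C\subseteq C_u(\omega')$.

Every pair leaving $C$ is dead in $\omega$. Thus any edge of $\omega'$ leaving $C$ was resampled, and so ends in $Y$. Given $(X,\omega)$, the expected number of such edges is at most $\beta(C,Y)$, since $w_e\le\beta_e$.

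A piece that meets both $C$ and $Y$ contains one of these edges, and the pieces are edge-disjoint. Lemmas 9 and 1(1) therefore give

$$\mathbf E\Big[\mathbf 1(u\notin Y)\ \pi\{v\in C:\ P(v)\cap Y\neq\emptyset\}\Big]\le\frac{2\nu_u}L .\tag{6}$$

**Step 4: the references predict $Y$.** Fix $\omega'$ and a node $v$. By Step 2, the sets $Y,Y^1,\dots,Y^s$ are still independent and have a common law $Q$. Let $\widehat Q$ be the empirical law of the references. Define

$$\mathcal G_j=\{y:y\cap P_j=\emptyset\},\qquad\mathcal G_S=\bigcup_{j\in S}\mathcal G_j .$$

Then $v\in Z$ exactly when $Y\in\mathcal G_{S(v)}$. Call the references *bad for $v$* if either of the following holds.

- (a) Some compatible $j$ has $Q(\mathcal G_j\cap\{y\ni v\})>1/T^2$.
- (b) Some pair $(j,S)$ with $|S|\le T$ has $Q(\mathcal G_j\setminus\mathcal G_S)>2/T$ and $\widehat Q(\mathcal G_j\setminus\mathcal G_S)\le1/T$.

Compatibility of $j$ means that no reference lies in $\mathcal G_j\cap\{y\ni v\}$. So (a) has probability at most $(L+1)e^{-s/T^2}\le1/(2T)$. By the Chernoff bound, (b) has probability at most $(L+2)^{T+1}e^{-s/(4T)}\le1/(2T)$.

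Now fix references that are not bad for $v$. This fixes $S(v)$, while $Y$ still has law $Q$. Since (a) fails,

$$\mathbf P(v\in Y\cap Z)\le|S(v)|/T^2\le1/T .$$

The maximality of $S(v)$ gives $\widehat Q(\mathcal G_j\setminus\mathcal G_{S(v)})\le1/T$ for every compatible $j$. If $v\in C_u(\omega')$, apply this to the index of $P(v)$. Since (b) fails,

$$\mathbf P\big(P(v)\cap Y=\emptyset,\ v\notin Z\big)\le2/T .$$

**Step 5: summing the errors.** Suppose $u\notin Y$ and $v\in(C\setminus Z)\cup(Y\cap Z)$. Then $v$ is counted in (6), or the references are bad for $v$, or one of the two events just bounded occurs. The last three possibilities have total probability at most $1/T+1/T+2/T$. Summing over $v$ with weights $\pi(v)$ and adding (6) completes the proof. □

## C Proofs for Section 4

### C.1 Proof of Theorem 5

*Proof.* Use the scheme of Section B.1, with $k$ now a free integer parameter, $\pi$ uniform on $V$, and $\rho=(\ell+2)n/k$. We show that the scheme has error

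$$\Delta_u=6\alpha+kJ\varphi .$$

Fix $\omega$. Call a cluster $D\ne C$ *rare* if $g(D)\le\gamma$. Call it *small* if $|D|\le n/k^2$, and *large* otherwise. Give each rare cluster the weight

$$a(D)=\min\{k|D|/n,\ 1/k\}.$$

Since clusters are disjoint, $\sum_Da(D)\le k$ and $\sum_Da(D)|D|\le n/k$. Call a seed set *heavy* if the rare clusters it meets have total weight at least $\ell$. Let $\mathcal A$ be the family of seed sets that meet $C$ and are not heavy.

**Case 1: $\mu(\mathcal A)<\alpha$.** Let $\mathcal A_u(\omega)$ contain all seed sets. Form $R$ by including each rare cluster $D$ independently with probability $a(D)$. There are three sources of disagreement between $h_R$ and $h_C$.

- The seed sets in $\mathcal A$ have mass less than $\alpha$.
- A heavy seed set misses $R$ with probability at most $e^{-\ell}=\alpha$.
- The expected mass of the seed sets that miss $C$ and meet $R$ is at most $\sum_Da(D)g(D)\le k\gamma\le\alpha$.

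So $\mathbf E\,d(R,C)\le3\alpha$, and also $\mathbf E|R|\le n/k$. Some outcome therefore has $d(R,C)/(3\alpha)+k|R|/n\le2$. This $R$ has $d(R,C)\le6\alpha$, and it is listed because $|R|\le2n/k\le\rho$.

**Case 2: $\mu(\mathcal A)\ge\alpha$.** Take $\mathcal A_u(\omega)=\mathcal A$ and let $X_0\in\mathcal A$. We may assume $kJ\varphi\le1$, since otherwise $\Delta_u>1$.

As $X_0$ is not heavy, the small rare clusters it meets contain fewer than $\ell n/k$ nodes in total. It also meets fewer than $\ell k$ large rare clusters. Let $U$ be the union of the latter. With $A$ as in Section B.1, put $A'=C\cup(A\cap U)$. Then

$$d(A',C)\le\ell k\gamma=\alpha .$$

By (4), each node of $A\triangle A'$ lies in $W$, in an uncovered cluster that is not rare, or in a small rare cluster met by $X_0$. Therefore

$$\mathbf E|A\triangle A'|\le nJ\varphi+ne^{-\gamma J}+\frac{\ell n}k\le\frac{(\ell+2)n}k=\rho .$$

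For some choice of $X_1,\dots,X_J$, the set $A'$ differs from $A$ in at most $\rho$ nodes. It is then listed.

**Sample size.** By (3), $\mathbf E\Delta_u\le\alpha(10+\nu_u/\nu)$. The average over $u$ is at most $11\alpha$. Lemma 8 and (2) give a learner using

$$\widetilde O\Big(\frac{\nu k^7}{\epsilon^9}+\frac n{k\epsilon^2}\Big)$$

cascades. If $n\epsilon^7\ge\nu$, choose $k=\lfloor(n\epsilon^7/\nu)^{1/8}\rfloor$. Both terms are then $O(n^{7/8}\nu^{1/8}\epsilon^{-23/8})$. If $n\epsilon^7<\nu$, the trivial scheme already meets this bound. Finally, Lemma 1(2) allows $\nu=\sqrt n$ for every network. □

### C.2 Proof of Theorem 6

We need a tail bound to accompany Lemma 1(2).

**Lemma 10 (Contact between a cluster and a cascade).** *For every fixed seed set $X$, node $u$, and $0<z\le n/4$,*

$$\mathbf P\big(u\notin Y,\ \beta(C,Y)\ge9\sqrt{nz}\big)\le3e^{-z}.$$

*Proof.* Write $\mathbf P_t$ for probability under $\mathbf w^{(t)}$. Let $(c,y)$ be a possible value of $(C,Y)$ with $c$ and $y$ disjoint. The events $\{C=c\}$ and $\{Y=y\}$ involve disjoint sets of pairs, except that both require all pairs between $c$ and $y$ to be dead. Hence

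$$\mathbf P_t(C=c,\,Y=y)=\mathbf P_t(C=c)\,\mathbf P_t(Y=y)\,e^{t\beta(c,y)} .$$

Put $\eta=\sqrt{z/n}\le1/2$ and $t=1+\eta$. Let $\Lambda_{CY}$, $\Lambda_C$ and $\Lambda_Y$ be the likelihood ratios $\mathbf P_t/\mathbf P_1$ of $(C,Y)$, of $C$, and of $Y$. On the event $u\notin Y$,

$$e^{\eta\beta(C,Y)}=\Lambda_{CY}\,\Lambda_C^{-1}\,\Lambda_Y^{-1}.$$

Under $\mathbf P_1$ we have $\mathbf E\Lambda_{CY}=1$. Section A.1 and the data processing inequality for the $\chi^2$ divergence give

$$\mathbf E\Lambda_C^{-1},\ \mathbf E\Lambda_Y^{-1}\le\Big(\int_0^\infty\frac{e^{-2x}}{te^{-tx}}\,dx\Big)^n=(1-\eta^2)^{-n}\le e^{2z}.$$

If $\beta(C,Y)\ge9\sqrt{nz}$, then one of the three factors is at least $e^{3z}$. Markov's inequality finishes the proof. □

*Proof of Theorem 6.* Put

$$j=\lceil(n\lambda^2)^{1/3}\rceil,\qquad z=j\ln(n+1)+\ln(3/\alpha),\qquad b=9\sqrt{nz}.$$

If $n\lambda^2<1$, then $n\le(n/\lambda)^{2/3}$. If $z>n/4$, then $n<4z=\widetilde O(n^{1/3})$. In both cases the trivial scheme suffices, so assume neither holds.

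Use no references. Let $\mathcal D_u(y)$ contain every set of size at most $2\ell n/j$. Let it also contain every set obtainable as the component of $u$ in the induced graph $G[y]$ after deleting at most $b/\lambda$ edges. Then

$$B=\widetilde O\big(n/j+\sqrt{nj}/\lambda\big)=\widetilde O\big((n/\lambda)^{2/3}\big).$$

Call $X$ *light* if $1\le|X\cap C|\le j$. Let $\mathcal A$ be the family of light seed sets with $\beta(C,\,Y(X,\omega)\setminus C)<b$. Let $\psi(\omega)$ be the mass of the remaining light seed sets.

If $X\cap C=I$, then $Y(X,\omega)\setminus C=Y(X\setminus I,\omega)$, and this set does not contain $u$. For fixed $X$, apply Lemma 10 to $X\setminus I$ for each of the at most $(n+1)^j$ subsets $I\subseteq X$ with $|I|\le j$. A union bound, averaged over $X$, gives $\mathbf E\psi\le\alpha$.

Suppose $\mu(\mathcal A)\ge\alpha$, and take $\mathcal A_u(\omega)=\mathcal A$. For $X_0\in\mathcal A$, at most $b/\lambda$ edges of $G$ join $C$ to the rest of $Y(X_0,\omega)$, because each has $\beta_e\ge\lambda$. So $C$ itself is listed.

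Suppose instead that $\mu(\mathcal A)<\alpha$, and let $\mathcal A_u(\omega)$ contain all seed sets. Form $R\subseteq C$ by keeping each node independently with probability $\min\{1,\ell/j\}$. A seed set with $|X\cap C|>j$ misses $R$ with probability at most $\alpha$, and $\mathbf E|R|\le\ell n/j$. By averaging as in Section C.1, some $R$ has $|R|\le2\ell n/j$ and is missed by at most $2\alpha$ of the mass of such seed sets. This $R$ is listed, and $d(R,C)\le3\alpha+\psi$.

In both cases the error is at most $\Delta_u=3\alpha+\psi$. Since $\mathbf E\Delta_u\le4\alpha$, Lemma 8 applies. □

## D Proofs for Section 5

A learner with $\epsilon=\delta=1/500$ has expected average error at most $0.004$ on every instance it learns. In each part we give a random instance on which every learner with few cascades does worse.

### D.1 Proof of Theorem 7(1)

*Proof.* Take $\lfloor n/2\rfloor$ sources, each with one arc to a common hub. Give these arcs independent weights, uniform on $\{1/4,3/4\}$. The hub has an arc of weight $3/4$ to each remaining node. The seed is a uniformly random source.

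Each nonconstant influence probability is a product of at most two weights. The derivative of a weight in $t$ is $\beta e^{-\beta}\le1/e$, so $\bar\nu\le1$.

With $m\le n/8$ cascades, the test seed is absent from the training sample with probability at least $1/2$. Its weight is then independent of the data. At every non-source node, the two possible influence values differ by at least $3/8$. The expected average error is therefore at least $\frac12\cdot\frac12\cdot(3/16)^2>0.004$. □

### D.2 Proof of Theorem 7(2)

*Proof.* **The networks.** Put $K=k-1$, $M=\lfloor\sqrt K\rfloor$, $p=1/K$ and $q=1/(4M)$. Take two hubs $b,c$, and groups $V_1,\dots,V_M$ of $K$ nodes each. For $\theta\in\{0,1\}^M$, join each node of $V_i$ to $b$ with weight $\theta_ip$ and to $c$ with weight $q$.

Join all remaining nodes to $b$ with weight 1. These nodes and $b$ share one influence function. They form at least half of $V$, because $MK+1\le k^{3/2}\le n/2$. The seed set is $X_i=V_i\cup\{c\}$, with $i$ uniform.

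Since $\beta e^{-\beta}\le1-e^{-\beta}$, formula (1) bounds $\nu_u$ by the expected number of live pivotal edges of weight below 1. All of these lie on a shortest live path from the seed set to $u$. Such a path has at most three edges of weight below 1, so $\bar\nu\le3$.

**The influence determines $\theta$.** If $\theta_i=1$, then $F_b(X_i)\ge1-(1-p)^K\ge1-1/e$. If $\theta_i=0$, then $b$ is influenced only if some node of another group has both its edges live. In that case $F_b(X_i)\le MKpq=1/4$.

**The data reveal little about $\theta_i$.** Fix the other coordinates. Let $P$ and $P'$ be the laws of one cascade when $\theta_i=0$ and $\theta_i=1$. Define a third law $P''$ as follows. Draw $(X,Y)$ from $P$. If $X\ne X_i$ and $b\in Y$, add each node of $V_i$ to $Y$ independently with probability $p$.

Couple $P'$ and $P''$ by using the edges between $b$ and $V_i$ for these additions. The outcomes agree unless $X=X_i$ or some node of $V_i$ has both its edges live. Thus

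$$\mathrm{TV}(P',P'')\le\frac1M+Kpq=\frac5{4M}.$$

The laws $P''$ and $P$ differ only in the conditional law of $Y\cap V_i$ when $X\ne X_i$ and $b\in Y$. There, the $K$ nodes are influenced independently, with probability $q+p(1-q)$ under $P''$ and $q$ under $P$. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(P''\|P)\le Kp^2/q\le4/M .$$

For $m\le M/16$ cascades, the triangle inequality and Pinsker's inequality give

$$\mathrm{TV}\big(P^{\otimes m},P'^{\otimes m}\big)\le\frac{5m}{4M}+\sqrt{\frac{2m}M}<\frac12 .$$

**Conclusion.** Draw $\theta$ uniformly. Any guess of $\theta_i$ from the data is wrong with probability at least $1/4$. For a node $u$ with $F_u=F_b$, guess $\theta_i$ by comparing $\widehat F_u(X_i)$ with the midpoint of $1/4$ and $1-1/e$. A wrong guess implies $|\widehat F_u(X_i)-F_u(X_i)|\ge0.19$. The expected average error is therefore at least $\frac12\cdot\frac14\cdot0.19^2>0.004$.

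Taking $k=\lfloor(n/2)^{2/3}\rfloor$ gives the bound $\Omega(n^{1/3})$. □
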